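# Approximating the Density Lower Bound on Bandwidth within the Best Possible Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The density lower bound on the bandwidth of a graph is the largest ratio between $|S|-1$ and the diameter of $S$, over all node sets $S$. It is $\mathcal{NP}$-hard to compute, and breadth-first search approximates it within a factor 2. In this paper, we ask whether this factor can be improved, and show that the answer depends on where the diameter is measured. If it is measured in the subgraph induced by $S$, achieving any constant factor below 2 is $\mathcal{NP}$-hard. If it is measured in the whole graph, the (unrounded) bound can be approximated within $3/2$ in $O(n^3)$ time, and the recent factor-two hardness theorem for vertex cover implies that any smaller constant factor is $\mathcal{NP}$-hard. Both hardness results hold for graphs of maximum degree three. The first is derived from a result that is exact for every fixed $\ell\ge 2$. Given terminals that lie in an induced subgraph of diameter at most $\ell$, one can efficiently find an induced subgraph of diameter at most $2\ell-1$ containing all of them, whereas it is $\mathcal{NP}$-hard to find one of diameter at most $2\ell-2$ containing any fixed positive fraction of them.

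**Key words:** bandwidth, density lower bound, approximation threshold, $s$-club, sparse random graph.

## 1 Introduction

The *bandwidth* problem asks for an ordering of the nodes of a graph in which adjacent nodes are as close as possible. Its classical lower bound, the *density* bound going back to Chvátal [11], expresses the fact that a large node set of small diameter forces a long edge in every ordering.

Two facts are known about the computation of this bound. Blum, Konjevod, Ravi and Vempala [6] observed that restricting attention to balls loses at most a factor 2. Caprara and Salazar-González [8] proved this guarantee formally, showed that exact computation is $\mathcal{NP}$-hard, and gave an enumerative method for it. The factor 2 is still the one quoted in later work (see e.g. [5]). We are not aware of a better algorithm, of a hardness of approximation result, or of a place where the best factor is asked for.

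The bound appears in the literature in two forms. In [9, 10], where it is called *local density*, the diameter of a set is that of the subgraph it induces. The definition in [8] uses distances in the whole graph, although the enumerative method given there works with paths that stay among the candidate nodes. The two forms are within a factor 2 of each other and the facts above hold for both, so there has been little reason to tell them apart. The same distinction separates $s$-clubs from $s$-cliques in network analysis [17]. The approximability of the largest $s$-club and $s$-clique is well understood [3], but these results keep $s$ fixed, whereas the density bound allows one to trade diameter for size.

In this work, we determine the best approximation factor for both forms, and find that the two factors differ. We first consider distances in the whole graph. We give a simple algorithm with factor $3/2$, and show that this is optimal unless $\mathcal P=\mathcal{NP}$ by combining the reduction in [8] with the hardness theorem for vertex cover in the recent preprint [18]. We then prove our main result: for induced distances, the factor 2 of [6] is optimal unless $\mathcal P=\mathcal{NP}$. The only hardness result needed here is the PCP theorem. Along the way, we determine exactly how much the diameter must be relaxed in order to find a club containing given terminals. The hardness results for both bounds hold for graphs of maximum degree three.

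### Basic definitions and notation

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes and $m$ edges, and let $\phi(G)$ be its bandwidth. We write $d(u,v)$ for the distance between two nodes, $\operatorname{dist}(v,S)$ for the *minimum* distance between $v$ and a node of $S$, and $N_s(v):=\{u\in V: d(u,v)\le s\}$.

For $S\subseteq V$, let $d(S):=\max\{d(u,v):u,v\in S\}$, and let $d^\circ(S)$ be the diameter of the induced subgraph $G[S]$, which is infinite if $G[S]$ is disconnected. Set $S$ is an *$s$-clique* if $d(S)\le s$, and an *$s$-club* if $d^\circ(S)\le s$.

An algorithm *approximates* a value $z$ *within* $c\ge1$ if it returns a number in $[z/c,z]$.

## 2 Old and New Approximations

In this section we compare the two density bounds and present a new approximation of the stronger one. We then describe a transformation to graphs of degree three, which is used in both hardness proofs, and show that the new approximation is best possible.

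### 2.1 The two density bounds

The *density bound* and the *induced density bound* are

$$\beta(G):=\max_{|S|\ge2}\frac{|S|-1}{d(S)},\qquad \beta^\circ(G):=\max_{|S|\ge2}\frac{|S|-1}{d^\circ(S)}, \tag{1}$$

and the bound of [6], computable in $O(nm)$ time, is

$$\alpha(G):=\max_{v\in V}\max_{s\ge1}\frac{|N_s(v)|-1}{2s}. \tag{2}$$

In [8] these ratios are rounded up. We work with the unrounded values. Our hardness results also hold for the rounded ones, since the values in our instances tend to infinity.

The following is known [6, 8], and we recall the argument to show that it covers both definitions.

**Proposition 1** *For every graph $G$, $\alpha(G)\le\beta^\circ(G)\le\beta(G)\le\min\{2\alpha(G),\phi(G)\}$.*

**Proof.** Each $N_s(v)$ is a $2s$-club, each $s$-club is an $s$-clique, and each $s$-clique lies in $N_s(v)$ for any of its nodes $v$. Moreover, in any ordering the first and last nodes of an $s$-clique $S$ are at least $|S|-1$ positions apart, and they are joined by a path of at most $s$ edges. □

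As an example, let $G_t$ consist of four disjoint stable sets of $t$ nodes each and, for each of the six pairs of sets, a *connector* adjacent to all the nodes of both. The union of the four sets is a 2-clique, so $\beta(G_t)\ge 2t-1/2$. On the other hand, a 3-club that meets two of the sets contains their connector. It follows that a 2-club meets at most two sets and a 3-club at most three, whence $\beta^\circ(G_t)\le t+5/2$. The ratio between the two bounds can therefore approach 2.

### 2.2 A new lower bound

A ball that is much larger than the best set inside it gives a good bound by itself. If it is only slightly larger, it can be trimmed by the classical matching heuristic for vertex cover (see [13]).

For $v\in V$ and $s\in\{1,\dots,n-1\}$, take a maximal collection of disjoint pairs $\{u,w\}\subseteq N_s(v)$ with $d(u,w)>s$. Let $U_s(v)$ be the set of nodes of $N_s(v)$ left unmatched, and define

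$$\mu(G):=\max\left\{\alpha(G),\ \max_{v,s}\frac{|U_s(v)|-1}{s}\right\}. \tag{3}$$

For the graph $G_t$, with $v$ in one of the four sets and $s=2$, at most three pairs are matched. Hence $\mu(G_t)\ge2t-2$, which is about twice $\beta^\circ(G_t)$.

**Proposition 2** *For every graph $G$ and every choice of the pairs, $\frac23\beta(G)\le\mu(G)\le\beta(G)$. Moreover, such a value $\mu(G)$ can be computed in $O(n^3)$ time.*

**Proof.** By maximality, $U_s(v)$ is an $s$-clique, so $\mu(G)\le\beta(G)$. Let $S^*$ attain $\beta(G)$, and let $s:=d(S^*)$ and $v\in S^*$. Then $S^*\subseteq N_s(v)$, and every matched pair has a node outside $S^*$. Thus $|U_s(v)|\ge|N_s(v)|-2(|N_s(v)|-|S^*|)$, which gives

$$2(|S^*|-1)\le(|N_s(v)|-1)+(|U_s(v)|-1)\le 2s\,\mu(G)+s\,\mu(G).$$

As to the running time, compute all distances and bucket the node pairs by distance. For each $v$, let $s$ decrease from $n-1$, where no pair is matched. To pass from $s+1$ to $s$:

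1. Delete the nodes at distance $s+1$ from $v$, freeing their partners.
2. For each freed node that is still present and unmatched, look for an unmatched node at distance more than $s$ from it, and match the two if one is found.
3. Scan the pairs at distance exactly $s+1$, matching those whose nodes are both present and unmatched.

This preserves maximality. Each node is deleted at most once, causing at most one $O(n)$ search, and each pair is scanned at most once in the third step. The time is therefore $O(n^2)$ for each $v$. □

### 2.3 Reduction to graphs of degree three

Our reductions first produce a connected graph $J$ with a set $R$ of $r$ *terminals*. Let $\kappa_s$ and $\kappa^\circ_s$ denote the maximum number of terminals in an $s$-clique and in an $s$-club of $J$, respectively.

**Proposition 3** *Let $c$ be a constant. Given $J$ and $R$ with $|V(J)|\le r^c$, one can construct in polynomial time a connected graph $G$ of maximum degree three and a number $\theta$ such that, as $r\to\infty$,*

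$$\frac{\beta(G)}\theta=\max_{s\ge1}\frac{\kappa_s}{s}+o(r), \tag{4}$$

$$\max_{s\ge1}\frac{\kappa^\circ_s}{s+1}-o(r)\le\frac{\beta^\circ(G)}\theta\le\max_{s\ge1}\frac{\kappa^\circ_s}{s}+o(r). \tag{5}$$

**Proof.** Let $q:=|V(J)|$, $h:=\lceil3\log_2q\rceil$, $L:=h^2$, $w:=2^{h+1}-1$ and $\theta:=w/L$. Replace each node $v$ of $J$ by a complete binary tree $T_v$. The depth of $T_v$ is $h$ if $v\in R$, in which case it has $w$ nodes, and $\lceil\log_2q\rceil$ otherwise. Replace each edge $(u,v)$ by a path of $L$ edges between a leaf of $T_u$ and a leaf of $T_v$, using every leaf at most once. For large $r$, at most $4q^2+q^2L\le w$ nodes of the resulting graph $G$ lie outside the trees of the terminals. Note that $h=o(L)$ and $L=o(r)$.

For the upper bounds, consider $S\subseteq V(G)$ with $|S|\ge2$, and let $S':=\{v:T_v\text{ meets }S\}$, so that $|S|\le w(|S'\cap R|+1)$. Let $s:=\lfloor d(S)/L\rfloor$. If $s=0$, then $|S'|\le1$ and the ratio in (1) is at most $2w=2L\theta$. Otherwise $S'$ is an $s$-clique of $J$, and the ratio is at most $\theta(\kappa_s+1)/s$. A path inside $G[S]$ visits only trees of nodes in $S'$, so the same argument applies to $d^\circ(S)$ and clubs.

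For the lower bounds, if $S'$ is an $s$-clique of $J$, the union $S$ of its trees satisfies

$$d(S)\le sL+2h(s+1)\le s(L+4h).$$

If $S'$ is an $s$-club, add to $S$ the paths replacing the edges of $J[S']$. Every node of $S$ is then within $L/2$ of a tree, and $d^\circ(S)\le(s+1)(L+2h)$. In both cases $|S|\ge w|S'\cap R|$, and the claims follow. □

When applying this proposition we may assume that $r$ exceeds any given constant, since the remaining instances have bounded size and can be solved by enumeration.

### 2.4 Hardness of approximating $\beta(G)$

Let $\operatorname{vc}(F)$ be the minimum size of a vertex cover of a graph $F$ with $\nu$ nodes. The main theorem of [18] states that, for every fixed $\eta>0$, it is $\mathcal{NP}$-hard to distinguish between

$$\operatorname{vc}(F)<(1/2+\eta)\nu\qquad\text{and}\qquad\operatorname{vc}(F)>(1-\eta)\nu. \tag{6}$$

This was previously known under the Unique Games Conjecture [16].

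**Proposition 4** *The hardness of (6) implies that approximating $\beta(G)$ within any constant smaller than $3/2$ is $\mathcal{NP}$-hard, even if $G$ has maximum degree three.*

**Proof.** Following the $\mathcal{NP}$-hardness proof in [8], let $J$ be the complement of $F$ together with $\nu$ new nodes adjacent to all other nodes, and let $R:=V(J)$. Then $\kappa_1=2\nu-\operatorname{vc}(F)\ge\nu$ and $\kappa_s=2\nu$ for $s\ge2$. By (4),

$$\beta(G)/\theta=2\nu-\operatorname{vc}(F)+o(\nu).$$

This is at least $(3/2-\eta-o(1))\nu$ in the first case of (6), and at most $(1+\eta+o(1))\nu$ in the second. □

If one uses instead the earlier gap that follows from [15], with $1/\sqrt2$ in place of $1/2$, the same proof gives hardness below $2-1/\sqrt2$.

The use of vertex cover cannot be avoided. Suppose that the matching in Section 2.2 is replaced by an algorithm that finds a vertex cover within a factor $c$ of the minimum. The proof of Proposition 2 then gives

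$$c(|S^*|-1)\le(c-1)(|N_s(v)|-1)+(|U_s(v)|-1)\le(2c-1)s\,\mu(G),$$

that is, a factor $2-1/c$ for $\beta(G)$.

## 3 Hardness of the Induced Density Bound

The previous section suggests what a hard instance for $\beta^\circ(G)$ must look like. Conflicts between terminals can be removed by matching, at a loss of only $3/2$. The conflicts should therefore involve auxiliary nodes of negligible weight, which a club is forced to contain. If the terminals lie in an $\ell$-club, only nodes within distance $\ell$ of all terminals are of interest. Two such nodes can be at distance close to $2\ell$ only if both are at distance close to $\ell$ from *every* terminal.

We first show that such remote nodes can indeed be forced. We then combine many copies of the resulting gadget without increasing the diameter, and let the remote nodes encode a solution of a hard problem. Throughout the section, $\ell\ge2$ is a fixed integer.

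### 3.1 Forcing a remote node

Let $\Gamma$ be a graph with a set $M$ of *marked* nodes. For a finite subgraph $B$ of $\Gamma$, not necessarily induced, define

$$\sigma(B):=\ell\,|V(B)\setminus M|-(\ell-1)\,|E(B)|. \tag{7}$$

The weights are chosen so that joining two nodes of $B$ by a new path of $e$ edges, with unmarked inner nodes, changes $\sigma$ by $e-\ell$. Functions of this type, and the closed subgraphs used below, come from the constructions of Hrushovski [14] and from the theory of sparse random graphs [4, 19]. Tent [20] uses weights of the same form to build infinite generalized polygons.

It is convenient to begin with infinite graphs.

**Proposition 5** *Suppose that $\sigma(B)\ge0$ for every finite subgraph $B$ of $\Gamma$. Let $H$ be a subgraph of $\Gamma$ that contains infinitely many marked nodes and has diameter at most $2\ell-2$. Then some node $v$ of $H$ satisfies $\operatorname{dist}(v,M)\ge\ell$ in $\Gamma$.*

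**Proof.** Distances are taken in $\Gamma$. A node $v$ is *far* from a set $C$ if $\operatorname{dist}(v,C)\ge\ell$. A node set $Z$ is *wide* if, for every finite $C$, some node of $Z$ is far from $C$. We will show by induction that

$$Z_h:=\{v\in V(H):\operatorname{dist}(v,M)\ge h\}$$

is wide for $h=0,\dots,\ell$. In particular, $Z_\ell$ is nonempty.

A finite subgraph $A$ is *closed* if $\sigma(B)\ge\sigma(A)$ for every finite subgraph $B\supseteq A$. The empty subgraph is closed. Since $\sigma$ takes nonnegative integer values, every finite subgraph is contained in a closed one, obtained by minimizing $\sigma$ over its finite supergraphs.

*Step 1: gates.* Let $A$ be closed and $w\notin V(A)$. Call $u\in V(A)$ a *gate* of $w$ if some path of at most $\ell-1$ edges from $w$ to $u$ meets $A$ only in $u$. We claim that $w$ has at most $\ell$ gates.

Otherwise, breadth-first search from $w$ in the union of $\ell+1$ such paths, without expanding the gates, yields a tree that meets $A$ exactly in $\ell+1$ leaves of depth at most $\ell-1$. Keep only the tree paths from $w$ to these leaves. They have $e\le\ell^2-1$ edges, none of them in $A$, and $e-\ell$ nodes outside $A$. Adding them to $A$ changes $\sigma$ by at most

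$$\ell(e-\ell)-(\ell-1)e=e-\ell^2<0,$$

a contradiction.

Similarly, no node is within distance $\ell-1$ of $\ell+1$ marked nodes. Indeed, a shortest path tree to them would have $e\le\ell^2-1$ edges and at most $e-\ell$ unmarked nodes, and so negative $\sigma$. Since $H$ contains infinitely many marked nodes, $Z_0$ is wide.

*Step 2: finite subsets of a wide set.* We claim that, if $Z$ is wide, then for every integer $b$ there is a finite $X\subseteq Z$ with the following property: for every set of at most $b$ nodes of $\Gamma$, some node of $X$ is far from it.

Start with $A_0$ empty. For $i=1,\dots,t$, choose $x_i\in Z$ far from $V(A_{i-1})$, and a closed $A_i$ containing $A_{i-1}$ and $x_i$. Define $g_0:=1$ and $g_s:=1+\ell g_{s-1}$. We show that, for $s\le\ell-1$, every node $w$ is within distance $s$ of at most $g_s$ of the nodes $x_i$.

This is clear for $s=0$. For $s\ge1$, let $i$ be the largest index with $d(w,x_i)\le s$, if there is one. Then $w\notin V(A_{i-1})$. Every $x_j$ with $j<i$ and $d(w,x_j)\le s$ is within distance $s-1$ of a gate of $w$ in $A_{i-1}$. By Step 1 and induction, there are at most $\ell g_{s-1}$ such nodes. The claim follows by taking $t:=bg_{\ell-1}+1$ and $X:=\{x_1,\dots,x_t\}$.

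*Step 3: setting up the induction step.* Suppose that $h\le\ell-1$ and $Z_h$ is wide, but that no node of $Z_{h+1}$ is far from a certain finite set $C$. Define

$$\rho(v):=\max\{0,\ \ell-\operatorname{dist}(v,C),\ h+1-\operatorname{dist}(v,M)\}.$$

This function has the following properties.

(a) $\rho\le\ell$, and $\rho$ changes by at most one along an edge.

(b) $\rho\ge1$ on $V(H)$, with equality at the nodes of $Z_h$ that are far from $C$.

(c) Every $v\notin C\cup M$ with $\rho(v)\ge1$ has a neighbor $\pi(v)$ with $\rho(\pi(v))=\rho(v)+1$, namely the next node on a suitable shortest path to $C$ or $M$. In particular, $\rho(v)\le\ell-1$ for such a node.

Apply Step 2 to $Z_h$ with $b:=|C|+1+2\ell^3$, obtaining $X$. Let $A$ be a closed subgraph containing $X\cup C$, and let $y\in Z_h$ be far from $V(A)$. We will construct subgraphs $Y_0\subseteq\dots\subseteq Y_{\ell+1}$, where $Y_0$ consists of $y$ alone, such that

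$$|V(Y_i)|\le1+2\ell^2i,\qquad\sigma(A\cup Y_i)\le\sigma(A)+\ell-i. \tag{8}$$

For $i=0$ this holds. For $i=\ell+1$ it contradicts the fact that $A$ is closed, and hence completes the proof.

Given $Y_i$ with $i\le\ell$, let $B:=A\cup Y_i$ and $T:=V(B)\cup M$. Choose $x\in X$ far from $C\cup V(Y_i)$, and a path $P$ in $H$ from $x$ to $y$ with at most $2\ell-2$ edges. By (b), $\rho(x)=\rho(y)=1$.

Path $P$ is not contained in $B$. Otherwise it would pass through a node common to $A$ and $Y_i$, and such a node is at distance at least $\ell$ from both $x$ and $y$. Take an edge of $P$ not in $B$, and extend it along $P$ in both directions until $T$ is reached. This gives a subpath $Q$ with no edge in $B$, with no inner node in $T$, and with distinct ends $x',y'\in T$, where $x'$ is the end on the side of $x$.

Let $U$ consist of the inner nodes of $Q$ and of all nodes obtained from them by applying $\pi$ repeatedly before reaching $T$. This is well defined by (c), since $C\cup M\subseteq T$. Obtain $Y_{i+1}$ from $Y_i$ by adding $Q$ and the edges $(v,\pi(v))$ for $v\in U$. Each of the at most $2\ell-1$ nodes of $Q$ accounts for at most $\ell$ added nodes, which proves the first part of (8).

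*Step 4: the decrease in $\sigma$.* The $|U|$ edges $(v,\pi(v))$ are distinct, since $\rho$ increases along them, and none of them is in $B$. Let $j$ be the number of edges of $Q$ that are not among them. Then

$$\sigma(A\cup Y_{i+1})-\sigma(B)=\ell|U|-(\ell-1)(|U|+j)=|U|-(\ell-1)j. \tag{9}$$

Deleting these $j$ edges splits $Q$ into subpaths $Q_0,\dots,Q_j$, listed from $x'$ to $y'$, with $e_0,\dots,e_j$ edges respectively. Direct each remaining edge from $v$ to $\pi(v)$. Every node has at most one outgoing edge, so each subpath has exactly one sink, and all its edges point towards it. Nodes $x'$ and $y'$ have no outgoing edge. Hence $j\ge1$, and these two nodes are the sinks of $Q_0$ and $Q_j$.

By (b), $\rho(x')\ge1+e_0$. By (a), $P$ therefore has at least $e_0$ edges between $x$ and $x'$. Likewise, it has at least $e_j$ edges between $y'$ and $y$. Consequently,

$$2e_0+2e_j+\sum_{0<a<j}e_a+j\le2\ell-2. \tag{10}$$

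We now count the nodes of $U$. Subpaths $Q_0$ and $Q_j$ account for $e_0+e_j$ of them. For $0<a<j$, the sink of $Q_a$ is at least $e_a/2$ steps from one end of $Q_a$, so its $\rho$-value is at least $1+e_a/2$. Since $\rho\le\ell-1$ on $U$, applying $\pi$ repeatedly to this sink produces at most $\ell-2-e_a/2$ further nodes of $U$. Together with its own $e_a+1$ nodes, $Q_a$ thus accounts for at most $\ell-1+e_a/2$ nodes. Using (10),

$$|U|\le(j-1)(\ell-1)+e_0+e_j+\frac12\sum_{0<a<j}e_a\le j(\ell-1)-\frac j2.$$

So (9) is a negative integer, which proves the second part of (8). □

### 3.2 A finite gadget

We now pass to a finite graph of diameter $\ell$. For this it is enough that $\sigma$ be nonnegative on subgraphs of bounded size.

**Proposition 6** *There is an integer $k$, depending only on $\ell$, with the following property. For every $t\ge1$ there are a finite graph $\Gamma$ of diameter $\ell$ and a set $M$ of $t+1$ nodes, pairwise at distance $\ell$, such that every subgraph of diameter at most $2\ell-2$ containing at least $k$ nodes of $M$ contains a node $v$ with $\operatorname{dist}(v,M)=\ell$ in $\Gamma$.*

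**Proof.** Consider the following statements about a graph $\Gamma$, a node set $M$ and a subgraph $H$:

- $\Phi$: the diameter of $H$ is at most $2\ell-2$, and every node of $H$ is within distance $\ell-1$ of $M$ in $\Gamma$;
- $\Psi_k$: $H$ contains at least $k$ nodes of $M$, and $\sigma(B)\ge0$ for every subgraph $B$ of $\Gamma$ with at most $k$ nodes.

Each is a first-order sentence in the language with predicates for $M$, the edges of $\Gamma$, and the nodes and edges of $H$. By Proposition 5, no triple $(\Gamma,M,H)$ satisfies $\Phi$ and all the $\Psi_k$. Since $\Psi_{k+1}$ implies $\Psi_k$, the compactness theorem of first-order logic gives a $k\ge\ell$ such that no triple satisfies both $\Phi$ and $\Psi_k$.

Now let $\Gamma$ be a random graph on $\nu$ nodes, with edges present independently with probability $p:=\nu^{-(\ell-1)/\ell}\log\nu$, and let $M$ be a fixed set of $t+1$ nodes. Bollobás [7] proved that, for fixed $\ell\ge2$, the diameter is at most $\ell$ with probability tending to one if $p^\ell\nu^{\ell-1}-2\log\nu\to\infty$. This holds here, because $p^\ell\nu^{\ell-1}=(\log\nu)^\ell$.

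Up to isomorphisms fixing $M$, there are boundedly many graphs $B$ with at most $k$ nodes. The expected number of copies of $B$ in $\Gamma$ is at most

$$\nu^{|V(B)\setminus M|}p^{|E(B)|}=\nu^{\sigma(B)/\ell}(\log\nu)^{|E(B)|},$$

which tends to zero if $\sigma(B)<0$. So for large $\nu$ some $\Gamma$ has diameter at most $\ell$ and satisfies $\sigma(B)\ge0$ for all subgraphs with at most $k$ nodes. A path of fewer than $\ell$ edges between two marked nodes would have negative $\sigma$, so these nodes are pairwise at distance $\ell$. The last property follows from the choice of $k$. □

### 3.3 Combining gadgets

The strong product of $N$ copies of $\Gamma$ has diameter $\ell$ but exponentially many nodes. We show that a part of it of polynomial size has the same diameter.

Fix a node $o\in M$, and write $|u|:=d(u,o)$ for $u\in V(\Gamma)$. The nodes of graph $W$ are the vectors $x\in V(\Gamma)^N$ such that

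$$|x_a|+|x_b|\le\ell\qquad\text{for }a\ne b, \tag{11}$$

$$\#\{a:|x_a|\ge j\}\le2^{\ell+1-j}-1\qquad\text{for }j=1,\dots,\ell+1. \tag{12}$$

Two distinct vectors are adjacent if in every coordinate their entries are equal or adjacent in $\Gamma$. Every vector with at most one entry different from $o$ belongs to $W$. By (12), each node of $W$ has fewer than $2^\ell$ such entries, so for fixed $\Gamma$ the size of $W$ is polynomial in $N$.

**Proposition 7** *Graph $W$ has diameter at most $\ell$.*

**Proof.** Given nodes $x,y$ of $W$, call coordinate $a$ *long* if $|x_a|+|y_a|>\ell$. By (11), at most one coordinate is long. For each $a$, choose a walk $z_a(0),\dots,z_a(\ell)$ from $x_a$ to $y_a$ in $\Gamma$, with pauses allowed. If $a$ is not long, let the walk follow a shortest path to $o$, wait there, and follow a shortest path to $y_a$. Then

$$|z_a(i)|=\max\{0,\ |x_a|-i,\ |y_a|-(\ell-i)\}. \tag{13}$$

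For every coordinate $b$, long or not,

$$|z_b(i)|\le\min\{\ell,\ |x_b|+i,\ |y_b|+(\ell-i)\}.$$

It remains to check that $z(i)$ belongs to $W$ for $0<i<\ell$. Of two distinct coordinates $a,b$ we may assume that $a$ is not long. Adding the two relations above gives

$$|z_a(i)|+|z_b(i)|\le\max\{\ell,\ |x_a|+|x_b|,\ |y_a|+|y_b|\}=\ell,$$

which is (11). Condition (12) is trivial for $j=\ell+1$. For $1\le j\le\ell$, if $a$ is not long and $|z_a(i)|\ge j$, then (13) gives $|x_a|\ge j+1$ or $|y_a|\ge j+1$. The number of coordinates with $|z_a(i)|\ge j$ is thus at most $1+2(2^{\ell-j}-1)=2^{\ell+1-j}-1$. □

### 3.4 Clubs containing given terminals

We use the PCP theorem [1, 2] in the form of [12]. An instance consists of $N$ disjoint nonempty *groups* of *labels*, and a symmetric compatibility relation in which distinct labels of the same group are incompatible. A *selection* is a set of pairwise compatible labels. For every fixed $\eta>0$, with groups of size bounded by a constant depending on $\eta$, it is $\mathcal{NP}$-hard to distinguish instances having a selection of size $N$ from those in which every selection has size at most $\eta N$. (The groups correspond to the random strings of the verifier, and the labels to its accepting views.)

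**Proposition 8** *For all fixed $\ell\ge2$ and $0<\varepsilon<1$, given a connected graph $J$ with a set $R$ of $r$ terminals, it is $\mathcal{NP}$-hard to distinguish between the following cases:*

*(i) some $\ell$-club contains $R$;*

*(ii) every $(2\ell-2)$-club contains at most $\varepsilon r$ terminals.*

*This holds even if $|V(J)|\le r^c$, for a constant $c$ depending on $\ell$ and $\varepsilon$.*

**Proof.** Take an instance as above with $\eta:=\varepsilon/2$. Let $k$, $\Gamma$ and $M$ be given by Proposition 6 with $t:=\lceil k/\eta\rceil$. These do not depend on the instance. Construct $W$ with one coordinate for each group.

The nodes of $J$ are the pairs $(x,f)$, where $x$ is a node of $W$ and $f$ is a selection consisting of one label from each group $a$ with $x_a\notin M$. Nodes $(x,f)$ and $(y,g)$ are adjacent if $x$ and $y$ are adjacent in $W$ and $f\cup g$ is a selection. The terminals of group $a$ are the $t$ nodes $(x,\emptyset)$ with $x_a\in M\setminus\{o\}$ and $x_b=o$ for $b\ne a$. Thus $r=Nt$. Since $|f|<2^\ell$, graph $J$ has size polynomial in $r$ and can be built in polynomial time.

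To see that $J$ is connected, start from any $(x,f)$ and follow the walk of Proposition 7 from $x$ to $(o,\dots,o)$. This walk changes only the coordinates with $x_a\ne o$. If all of them have a label in $f$, keep these labels as long as they are needed. Otherwise some $x_a$ lies in $M\setminus\{o\}$, so $|x_a|=\ell$. By (11) this is the only coordinate that changes, and any label of group $a$ can be used.

Suppose that there is a selection $f^*$ of size $N$. The nodes $(x,f)$ with $f\subseteq f^*$ include $R$ and induce a copy of $W$. By Proposition 7, case (i) holds.

Suppose instead that every selection has size at most $\eta N$, and let $S$ be a $(2\ell-2)$-club of $J$. Call a group *rich* if $S$ contains at least $k$ of its terminals.

Let $a$ be rich. The map $(x,f)\mapsto x_a$ sends adjacent nodes to equal or adjacent nodes. The image of $J[S]$ is therefore a subgraph of $\Gamma$ of diameter at most $2\ell-2$, and it contains at least $k$ nodes of $M$. By Proposition 6, $S$ contains a node $v_a=(x,f)$ with $\operatorname{dist}(x_a,M)=\ell$. Let $\lambda_a$ be the label of group $a$ in $f$.

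Along any path of at most $\ell-1$ edges starting at $v_a$, coordinate $a$ stays outside $M$. Every node of such a path thus carries a label of group $a$, and by the definition of adjacency this label is always $\lambda_a$. If $a$ and $b$ are distinct rich groups, then $v_a$ and $v_b$ are at distance at most $2\ell-2$, so some node is within distance $\ell-1$ of both. This node carries both $\lambda_a$ and $\lambda_b$, which are therefore compatible.

The labels $\lambda_a$ hence form a selection, and at most $\eta N$ groups are rich. We conclude that

$$|S\cap R|\le\eta Nt+Nk\le\varepsilon r,$$

so case (ii) holds. □

The value $2\ell-2$ cannot be increased, for any $\ell$, unless $\mathcal P=\mathcal{NP}$.

**Proposition 9** *If a nonempty set $R$ is contained in an $\ell$-club, a $(2\ell-1)$-club containing $R$ can be found in polynomial time.*

**Proof.** As long as the current graph has a node at distance more than $\ell$ from some terminal, delete that node. No node of the $\ell$-club is ever deleted. In the final graph, let $S$ be the set of nodes within distance $\ell-1$ of $R$. A shortest path from $u\in S$ to a terminal $v$ has at most $\ell$ edges. It lies in $S$, since all its nodes after $u$ are within distance $\ell-1$ of $v$. Any $u,u'\in S$ are therefore joined inside $S$ by a walk of at most $\ell+(\ell-1)$ edges, passing through a terminal closest to $u'$. □

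Proposition 8 also has a version without terminals. It contrasts with the situation for $\ell$-cliques, where matching finds one with $(1-2\varepsilon)n$ nodes whenever there is one with $(1-\varepsilon)n$ nodes.

**Corollary 1** *For all fixed $\ell\ge2$ and $0<\varepsilon<1/2$, it is $\mathcal{NP}$-hard to distinguish graphs having an $\ell$-club with at least $(1-\varepsilon)n$ nodes from graphs in which every $(2\ell-2)$-club has at most $\varepsilon n$ nodes.*

**Proof.** Apply Proposition 8 with $\varepsilon/2$. Replace each terminal by a clique of $\lceil2|V(J)|/\varepsilon\rceil$ copies, each inheriting the adjacencies of that terminal. The nonterminal nodes then form at most a fraction $\varepsilon/2$ of all nodes. An $\ell$-club of $J$ containing $R$ extends to one containing all copies, and every $(2\ell-2)$-club of the new graph projects to a $(2\ell-2)$-club of $J$. □

### 3.5 Hardness of approximating $\beta^\circ(G)$

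We can now prove our main result, which shows that the guarantee of $\alpha(G)$ in Proposition 1 is best possible.

**Proposition 10** *Approximating $\beta^\circ(G)$ within any constant smaller than 2 is $\mathcal{NP}$-hard, even if $G$ has maximum degree three.*

**Proof.** Take $J$ and $R$ from Proposition 8 with $\varepsilon:=1/(2\ell)$, and construct $G$ by Proposition 3. In case (i) we have $\kappa^\circ_\ell=r$, and (5) gives

$$\frac{\beta^\circ(G)}\theta\ge\frac r{\ell+1}-o(r).$$

In case (ii) we have $\kappa^\circ_s\le r/(2\ell)$ for $s\le2\ell-2$, and $\kappa^\circ_s\le r$ for all $s$. Then (5) gives

$$\frac{\beta^\circ(G)}\theta\le\frac r{2\ell-1}+o(r).$$

For large $r$, an approximation within any constant smaller than $(2\ell-1)/(\ell+1)$ distinguishes the two cases. This ratio tends to 2 as $\ell$ grows. □

## 4 Conclusions

The two forms of the density bound have different approximation thresholds, unless $\mathcal P=\mathcal{NP}$. The threshold is 2 for the induced form. For the form that uses distances in the whole graph it is at most $3/2$, and exactly $3/2$ by the vertex cover theorem of [18]. The stronger of the two bounds is thus also the easier one to approximate, which is a reason to prefer it in computations.

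We have not tested $\mu(G)$ experimentally. Moreover, the gadget behind Proposition 10 is obtained by compactness, without an explicit bound on its size. It would be interesting to find a small explicit gadget, and to determine the two thresholds for planar graphs, which are closer to the instances that arise from systems of linear equations.
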